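# A Short Proof of the ε-Henig Saddle Point Theorems for Set-Valued Optimization in Real Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of Zhou's ε-Henig saddle point theorems in real linear spaces. The ordering cones have nonempty algebraic interiors, and the objective cone has a base. First, for a vectorially closed constraint cone, we compute the set of points dominated by the values of the Lagrangian at a fixed $x$. The characterization of saddle points is read off from this formula, and one of its four conditions proves redundant. One further inclusion leads from saddle points to approximately efficient elements. Second, we recover a saddle point from an efficient element $(\bar x,\bar y)$ under generalized cone subconvexlikeness, a constraint qualification, $0\in G(\bar x)$, and a maximality condition. The multiplier rule needed for this is proved in full. Finally, we deduce the corresponding duality theorems. The only theorem quoted is the separation theorem for convex sets.

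## 1. Introduction

Saddle point theorems relate a constrained set-valued problem to its Lagrangian, and they have been proved for many notions of proper efficiency. Li [1] treated Benson proper efficiency in locally convex spaces. Adán and Novo [2] worked with vector problems in linear spaces without topology. Later contributions include the saddle point theorems of Zhao and Yang [3] and of Liang and Wan [4], and the multiplier rules of Gutiérrez et al. [5].

For ε-Henig proper efficiency in linear spaces, Zhou [6] characterized the saddle points of the Lagrangian and related them to efficient elements in both directions [6, Proposition 11 and Theorems 13 and 16]. The proof of the characterization makes two separation arguments, which rely on [7], and builds a special operator for each. A computation with convex combinations in the base is then carried out once for sufficiency and again for Theorem 13. Theorem 16 rests on a multiplier rule quoted from [8].

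Our aim is to prove all of these results more simply and without the lemmas of [6–8]. We write each efficiency condition as the statement that a point lies outside $K+P$ or $K-P$, where $P$ is a dilating cone with its vertex removed. The saddle point condition can then be evaluated directly, by an analogue of the scalar identity

$$\sup_{\lambda\ge0}\,[f(x)+\lambda g(x)]=\begin{cases}f(x),& g(x)\le 0,\\ +\infty,&\text{otherwise.}\end{cases}$$

The ingredients have a history. Dilating cones are due to Henig [9], and those generated by an enlarged base appear in Borwein and Zhuang [10]. Set-valued versions of the identity above are known for a different Lagrangian, defined through infimal sets in topological spaces; see Löhne [11, Propositions 3.23 and 3.24], restated in [12]. Obtaining a rank-one multiplier by separation in the product space is the standard method; see [1] and [12, Theorem 3.8 and Section 4]. Our contribution is formula (4) below and the reduction of Zhou's arguments to it and to the inclusion (3).

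Section 2 contains the definitions and two elementary lemmas. Section 3 proves the saddle point theorems, and Section 4 the duality theorems.

## 2. Preliminaries

Let $X,Y,Z$ be real linear spaces. For a nonempty subset $K$ of such a space $E$, put $\operatorname{cone}(K)=\{tk: t\ge0,\ k\in K\}$. The *algebraic interior* and the *vector closure* of $K$ are

$$\operatorname{cor}(K)=\{k\in K:\ \forall h\in E,\ k+th\in K\text{ for all sufficiently small }t>0\},$$

$$\operatorname{vcl}(K)=\{k\in E:\ \exists h\in E,\ k+th\in K\text{ for some arbitrarily small values }t>0\}.$$

The set $K$ is *v-closed* if $\operatorname{vcl}(K)=K$, *absorbent* if $0\in\operatorname{cor}(K)$, and *balanced* if $tK\subseteq K$ for $|t|\le1$. Directly from these definitions, a nonzero linear functional that is nonnegative on $K$ is nonnegative on $\operatorname{vcl}(K)$ and positive on $\operatorname{cor}(K)$. Also, $\operatorname{cor}(K_1\times K_2)=\operatorname{cor}(K_1)\times\operatorname{cor}(K_2)$.

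Throughout, $C\subseteq Y$ and $D\subseteq Z$ are nontrivial pointed convex cones with nonempty algebraic interiors, $\epsilon\in C$, and $B$ is a base of $C$ in the following sense.

**Definition 1** (see [8]). For a nonempty convex set $B\subseteq Y$, let $\mathcal V$ be the family of balanced, absorbent, convex sets $V\subseteq Y$ with $0\notin B+V$. We call $B$ a *base* of $C$ if $C=\operatorname{cone}(B)$ and $\mathcal V\ne\emptyset$. For $V\in\mathcal V$, put $C_V(B)=\operatorname{cone}(B+V)$.

**Definition 2** (see [8]). Let $\bar y\in K\subseteq Y$. We write

- $\bar y\in\epsilon\text{-}H_{\min}(K,B)$ if $\operatorname{cone}(K-\bar y+\epsilon)\cap(-C_V(B))=\{0\}$ for some $V\in\mathcal V$;
- $\bar y\in\epsilon\text{-}H_{\max}(K,B)$ if $\operatorname{cone}(K-\bar y-\epsilon)\cap C_V(B)=\{0\}$ for some $V\in\mathcal V$.

**Definition 3** (see [6, Definition 6]). A map $I:A\rightrightarrows Y\times Z$ is *generalized $C\times D$-subconvexlike* on $A$ if $\operatorname{cone}(I(A))+\operatorname{cor}(C\times D)$ is convex, where $I(A)=\bigcup_{x\in A}I(x)$.

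We quote the basic separation theorem [13, Theorem 3.14]: if $M,M'$ are disjoint nonempty convex subsets of a real linear space and $\operatorname{cor}(M)\neq\emptyset$, then there are a nonzero linear functional $f$ and a number $\alpha$ with $f\ge\alpha$ on $M$ and $f\le\alpha$ on $M'$.

**Lemma 4.** *Let $M,N$ be nonempty convex subsets of a real linear space, each invariant under multiplication by positive scalars. If $\operatorname{cor}(M)\ne\emptyset$ and $0\notin M+N$, then some nonzero linear functional is nonnegative on $M\cup N$.*

*Proof.* Separate $M$ from $-N$. Scaling points of both sets toward $0$ shows that $\alpha=0$. □

For $V\in\mathcal V$, put

$$P_V=C_V(B)\setminus\{0\}=\{t(b+v):\ t>0,\ b\in B,\ v\in V\}.$$

**Lemma 5.** *Let $V\in\mathcal V$. Then $V/2\in\mathcal V$, the set $P_V$ is convex, and*

$$P_V+C=P_V,\qquad C\setminus\{0\}\subseteq P_{V/2}\subseteq\operatorname{cor}(P_V).$$

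*Proof.* Since $B+V$ is convex, $P_V$ is convex and closed under addition. From $0\in V/2\subseteq V$ we get $V/2\in\mathcal V$ and $C\setminus\{0\}\subseteq P_{V/2}\subseteq P_V$, and hence $P_V+C=P_V$. Finally, $(B+V/2)+V/2\subseteq P_V$ and $V/2$ is absorbent. Thus $B+V/2$, and every positive multiple of it, lies in $\operatorname{cor}(P_V)$. □

The cone generated by a set meets $C_V(B)$ outside the origin exactly when the set itself meets $P_V$. So for $\bar y\in K$, Definition 2 reads

$$\bar y\in\epsilon\text{-}H_{\min}(K,B)\iff \bar y-\epsilon\notin K+P_V\ \text{ for some }V\in\mathcal V,\tag{1}$$

$$\bar y\in\epsilon\text{-}H_{\max}(K,B)\iff \bar y+\epsilon\notin K-P_V\ \text{ for some }V\in\mathcal V.\tag{2}$$

## 3. ε-Henig Saddle Points

Let $A\subseteq X$ be nonempty, and let $F:A\rightrightarrows Y$ and $G:A\rightrightarrows Z$ have nonempty values. The problem under study is

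$$\text{(VP)}\qquad \min F(x)\quad\text{subject to}\quad x\in S:=\{x\in A: G(x)\cap(-D)\ne\emptyset\}.$$

Let $\mathcal L$ be the set of linear operators $T:Z\to Y$ with $T(D)\subseteq C$. The Lagrangian is $L(x,T)=F(x)+T(G(x))$, and we abbreviate

$$L(A,T)=\bigcup_{x\in A}L(x,T),\qquad L(x,\mathcal L)=\bigcup_{T\in\mathcal L}L(x,T).$$

**Definition 6** (see [8]). A pair $(\bar x,\bar y)$ is an *ε-Henig properly efficient element* of (VP) if $\bar x\in S$ and $\bar y\in F(\bar x)\cap\epsilon\text{-}H_{\min}(F(S),B)$.

**Definition 7** (see [6]). A pair $(\bar x,\bar T)\in A\times\mathcal L$ is an *ε-Henig proper saddle point* of $L$ if

$$L(\bar x,\bar T)\cap\epsilon\text{-}H_{\min}(L(A,\bar T),B)\cap\epsilon\text{-}H_{\max}(L(\bar x,\mathcal L),B)\ne\emptyset.$$

The next lemma describes the sets to which (1) and (2) will be applied.

**Lemma 8.** *Let $V\in\mathcal V$ and $P=P_V$. For every $T\in\mathcal L$,*

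$$F(S)+P\subseteq L(A,T)+P.\tag{3}$$

*If $D$ is v-closed, then for every $x\in A$,*

$$L(x,\mathcal L)-P=\begin{cases}F(x)-P,& G(x)\subseteq -D,\\ Y,&\text{otherwise.}\end{cases}\tag{4}$$

*Proof.* If $y\in F(x)$ and $z\in G(x)\cap(-D)$, then $y=(y+Tz)+T(-z)\in L(A,T)+C$. Adding $P$ gives (3).

If $G(x)\subseteq-D$, then $F(x)=L(x,0)\subseteq L(x,\mathcal L)\subseteq F(x)-C$. Subtracting $P$ gives the first case of (4).

Otherwise, take $z\in G(x)$ with $-z\notin D$, and fix $e\in\operatorname{cor}(D)$. As $D$ is v-closed, $\delta e-z\notin D$ for some $\delta>0$. Lemma 4, applied to $D$ and the ray $\{t(z-\delta e):t>0\}$, gives a functional $z^*$ that is nonnegative on $D$ and satisfies $z^*(z)\ge\delta z^*(e)>0$. Normalize it so that $z^*(z)=1$, and fix $y\in F(x)$ and $b\in B$. The operators $t\,z^*(\cdot)\,b$ belong to $\mathcal L$, so $y+tb\in L(x,\mathcal L)$ for all $t>0$. Since $b\in\operatorname{cor}(P)$, every $u\in Y$ satisfies $y+tb-u\in P$ for large $t$. Hence $u\in L(x,\mathcal L)-P$. □

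**Proposition 9** ([6, Proposition 11]). *Let $D$ be v-closed. Then $(\bar x,\bar T)\in A\times\mathcal L$ is an ε-Henig proper saddle point of $L$ if and only if there are $\bar y\in F(\bar x)$, $\bar z\in G(\bar x)$ and $V\in\mathcal V$ such that*

1. *$\bar y+\bar T\bar z\in\epsilon\text{-}H_{\min}(L(A,\bar T),B)$;*
2. *$G(\bar x)\subseteq-D$;*
3. *$-\bar T\bar z\in C\setminus\big(\epsilon+(C\setminus\{0\})\big)$;*
4. *$\operatorname{cone}(F(\bar x)-\bar y-\bar T\bar z-\epsilon)\cap C_V(B)=\{0\}$.*

*Moreover, condition 3 follows from conditions 2 and 4.*

*Proof.* By (2), the pair is a saddle point exactly when some $w=\bar y+\bar T\bar z\in L(\bar x,\bar T)$ satisfies condition 1 and $w+\epsilon\notin L(\bar x,\mathcal L)-P_V$ for some $V\in\mathcal V$. By (4), the last relation holds exactly when $G(\bar x)\subseteq-D$ and $w+\epsilon\notin F(\bar x)-P_V$. These are conditions 2 and 4.

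Condition 2 gives $-\bar T\bar z\in C$. Condition 4 shows that $-\bar T\bar z-\epsilon=\bar y-w-\epsilon$ lies outside $P_V$, which contains $C\setminus\{0\}$. This is condition 3. □

**Theorem 10** ([6, Theorem 13]). *Let $D$ be v-closed, and let $(\bar x,\bar T)$ be an ε-Henig proper saddle point of $L$. Then there are $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)$ such that $\bar\epsilon:=\epsilon-\bar T\bar z\in C$ and $(\bar x,\bar y)$ is an $\bar\epsilon$-Henig properly efficient element of (VP).*

*Proof.* Take $\bar y,\bar z$ from Proposition 9. Condition 2 gives $\bar x\in S$ and $\bar\epsilon\in C$. By condition 1, the point $\bar y-\bar\epsilon=\bar y+\bar T\bar z-\epsilon$ lies outside $L(A,\bar T)+P_U$ for some $U\in\mathcal V$. By (3) it lies outside $F(S)+P_U$, and (1) applies. □

*Remark 11.* Formula (4) replaces both operator constructions in the necessity proof of [6, Proposition 11], as well as its whole sufficiency proof. No operator has to be fitted to $\epsilon$ or $\bar T$, because one element of $G(\bar x)$ outside $-D$ already makes every point of $Y$ dominated. The two computations in the base, (23)–(28) and (29)–(33) of [6], reduce to $P_V+C=P_V$.

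For the converse direction we need a multiplier. We use the following hypotheses on a pair $(\bar x,\bar y)$.

- **(H1)** $(\bar x,\bar y)$ is an ε-Henig properly efficient element of (VP), and $0\in G(\bar x)$.
- **(H2)** $I(x)=(F(x)-\bar y+\epsilon)\times G(x)$ is generalized $C\times D$-subconvexlike on $A$.
- **(H3)** $\operatorname{vcl}(\operatorname{cone}(G(A)+D))=Z$.

The next statement comes from [8] and is quoted without proof as [6, Lemma 15].

**Lemma 12.** *Under (H1)–(H3), there is $\bar T\in\mathcal L$ with $\bar y\in L(\bar x,\bar T)\cap\epsilon\text{-}H_{\min}(L(A,\bar T),B)$.*

*Proof.* Put $u=\bar y-\epsilon$. By (H1) and (1), there is $V\in\mathcal V$ with $u\notin F(S)+P_V$. Consider

$$M=P_V\times D,\qquad N=\operatorname{cone}(I(A))+\operatorname{cor}(C\times D).$$

Both sets are nonempty, convex, and invariant under positive scalars, and $\operatorname{cor}(M)\supseteq B\times\operatorname{cor}(D)\neq\emptyset$.

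Suppose that $0\in M+N$. Since $M+(C\times D)=M$, we have $t(y-u,z)\in-M$ for some $t\ge0$, $x\in A$, $y\in F(x)$ and $z\in G(x)$. Here $t>0$, because $0\notin P_V$. Thus $z\in-D$ and $u\in y+P_V\subseteq F(S)+P_V$, a contradiction.

Lemma 4 therefore gives a nonzero functional $(y^*,z^*)$ that is nonnegative on $M\cup N$. It is then nonnegative on $\{0\}\times D\subseteq\operatorname{vcl}(M)$ and on $I(A)\subseteq\operatorname{vcl}(N)$. So $y^*\ge0$ on $P_V$, $z^*\ge0$ on $D$, and

$$y^*(y)+z^*(z)\ge y^*(u)\qquad(x\in A,\ y\in F(x),\ z\in G(x)).\tag{5}$$

If $y^*=0$, then $z^*\ge0$ on $\operatorname{cone}(G(A)+D)$, and hence on $Z$ by (H3). This forces $z^*=0$, which is impossible. So $y^*\ne0$, and $y^*$ is positive on $\operatorname{cor}(P_V)\supseteq P_{V/2}\supseteq B$.

Fix $b\in B$ and put $\bar T=z^*(\cdot)\,b/y^*(b)$. Then $\bar T\in\mathcal L$ and $y^*\circ\bar T=z^*$. By (5), $y^*>y^*(u)$ on $L(A,\bar T)+P_{V/2}$, so this set does not contain $u$. Finally, $0\in G(\bar x)$ gives $\bar y\in L(\bar x,\bar T)$, and (1) applies. □

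**Theorem 13** ([6, Theorem 16]). *Assume (H1)–(H3) and $\bar y\in\epsilon\text{-}H_{\max}(L(\bar x,\mathcal L),B)$. Then $(\bar x,\bar T)$ is an ε-Henig proper saddle point of $L$ for some $\bar T\in\mathcal L$.*

*Proof.* With $\bar T$ from Lemma 12, the point $\bar y$ belongs to all three sets in Definition 7. □

*Remark 14.* In [6, Theorem 16], $D$ is also assumed to be v-closed, which the proof does not need. The maximality hypothesis is printed there with $C$ in place of $B$. We read this as a misprint, since $0\in C+V$ for every absorbent $V$.

## 4. ε-Duality

As in [6], put $\Phi(T)=\epsilon\text{-}H_{\min}(L(A,T),B)$ and $\Omega=\bigcup_{T\in\mathcal L}\Phi(T)$. The dual problem (VD) is to maximize over $\Omega$.

**Definition 15** (see [6]). A point $\bar y\in\Omega$ is an *ε-efficient point* of (VD) if $(\Omega-\bar y-\epsilon)\cap(C\setminus\{0\})=\emptyset$.

By (1) and (3),

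$$w\in\Omega\ \Longrightarrow\ w-\epsilon\notin F(S)+P_V\ \text{ for some }V\in\mathcal V.\tag{6}$$

This yields Theorems 19–21 of [6]. The second of them no longer needs the assumption $0\in G(\bar x)$.

**Theorem 16** (ε-weak duality). *If $\bar x\in S$ and $w\in\Omega$, then $(w-F(\bar x)-\epsilon)\cap(C\setminus\{0\})=\emptyset$.*

*Proof.* Use (6) and $C\setminus\{0\}\subseteq P_V$. □

**Theorem 17** (ε-converse duality). *If $\bar x\in S$ and $\bar y\in F(\bar x)\cap\Omega$, then $(\bar x,\bar y)$ is an ε-Henig properly efficient element of (VP), and $\bar y$ is an ε-efficient point of (VD).*

*Proof.* The first assertion follows from (6) with $w=\bar y$, and (1). The second is Theorem 16 applied to every $w\in\Omega$. □

**Theorem 18** (ε-strong duality). *Under (H1)–(H3), $\bar y$ is an ε-efficient point of (VD).*

*Proof.* Lemma 12 gives $\bar y\in\Omega$, and Theorem 17 applies. □

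## 5. Conclusions

The saddle point and duality theorems of [6] follow from the relations (3) and (4) together with one multiplier rule. Separation is used twice in all, once for (4) and once for the multiplier. The proofs also show that one condition in the characterization of saddle points is redundant, and that Theorems 13 and 17 each hold with one hypothesis fewer than in [6].
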